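# Fano Inequalities for Two Quantum Observers: Agreement Forces a Classical Record

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Fano inequality turns the probability of a correct guess into a lower bound on mutual information. An observer who holds a quantum system, and hears the question before measuring it, may guess perfectly although no measurement made before the question is informative. We show that a second observer removes this obstruction. Let a finite-dimensional system, whose average state does not depend on the question, be divided between two observers in any way. Then one measurement of the system, made without the question, answers every question with probability at least the square of the probability that both observers answer it correctly. We prove a companion bound in terms of conditional entropies, and one for $t$ observers with additive loss $t^{-1/2}$. The bounds do not involve the dimension or the finite numbers of questions and answers. They yield Fano inequalities for the measurement outcome and a tripartite entropic uncertainty relation for every finite family of measurements. They also place the entangled value of every monogamy-of-entanglement game, and of every two-player game with one player duplicated, between the unentangled value and its square root.

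**Index Terms**—Fano inequality, mutual information, information locking, uncertainty relations, monogamy of entanglement.

## I. The Fano Inequality and Quantum Observers

Han and Verdú freed the Fano inequality from the assumption of equiprobable hypotheses. Write $p_X=\max_xP_X(x)$ and $R_\infty(X)=-\log p_X$. Let $h$ and $d$ be the binary entropy and binary divergence. Logarithms are natural.

*Theorem 1 ([1, Theorems 5 and 9]):* If $X$ and $Y$ take values in the same finite set, then
$$I(X;Y)\ge P[X=Y]\,R_\infty(X)-h(P[X=Y]).\tag{1}$$
If $p_{X|Z}$ is the largest probability of guessing $X$ from an observation $Z$, then
$$I(X;Z)\ge d(p_{X|Z}\,\|\,p_X).\tag{2}$$

A classical observer can be tested on many questions. If it answers each one well, Theorem 1 shows that one and the same random variable, its observation, carries information about all the answers. We ask when this conclusion survives for quantum observers.

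Throughout, Hilbert spaces have finite dimension, and the set $\Theta$ of questions and the set $\mathcal X$ of answers are finite. For each $\theta\in\Theta$, a system $S$ encodes an answer $X_\theta$ through positive semidefinite operators $\sigma_{\theta x}$, with $P[X_\theta=x]=\operatorname{Tr}\sigma_{\theta x}$. We assume that
$$\sum_x\sigma_{\theta x}=\sigma\quad\text{for every }\theta,\tag{3}$$
where $\sigma$ is a fixed state. This holds exactly when $X_\theta$ can be realized as the outcome of the $\theta$th measurement on another system that shares a fixed state with $S$.

A *record* is a measurement $\{E_y\}$ on $S$ whose outcome $Y$ is a table of answers $y:\Theta\to\mathcal X$. It does not depend on the question, and
$$P[Y(\theta)=X_\theta]=\sum_y\operatorname{Tr}E_y\sigma_{\theta,y(\theta)}.$$

*Observers* receive the output systems of a channel $\mathcal N$ acting on $S$. The channel is arbitrary but does not depend on $\theta$. Each observer is then told $\theta$, measures its own system, and announces an answer.

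The success of one observer bounds the Holevo information [2] from below, but implies almost nothing about records. For example, let the dimension $n$ be prime, and encode an equiprobable $X_\theta$ in the $\theta$th of $n+1$ mutually unbiased bases. An observer holding $S$ never errs. However, every state gives outcome entropy at least $\log\frac{n+1}{2}$ on average over these bases [5]. Refining a record to rank one, we see that the average of $I(X_\theta;Y)$ is less than $\log2$. This is information locking [3], [4].

Section II shows that two observers behave differently. Under (3), each of the following lower bounds on $P[Y(\theta)=X_\theta]$ is achieved by some record, for all $\theta$ at once:
$$\omega_\theta^2,\qquad e^{-H(X_\theta|A)-H(X_\theta|B)},\qquad p_\theta-t^{-1/2}.$$
Here $\omega_\theta$ is the probability that two observers, holding $A$ and $B$, are both correct. The number $p_\theta$ is the average success probability of $t$ observers. Section III combines these bounds with Theorem 1 and applies them to uncertainty relations and games.

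The two-observer problem is the monogamy-of-entanglement game of Tomamichel, Fehr, Kaniewski and Wehner [6]. Their bound depends on the largest overlap between two measurements, so a single nearly compatible pair can make it vacuous. Johnston, Mittal, Russo and Watrous [7] proved that entanglement does not help when there are two questions, and that it can help when there are four. Tripartite entropic relations for two bases appear in [8], [9]. Recent work on unclonable encryption [10], [11] gives sharper conclusions than ours for particular families of measurements.

For many observers, de Finetti theorems produce a classical record [12]–[14]. Their error terms depend on the dimension, or they require independent questions for different parties. To our knowledge, no earlier comparison of two observers with a record covers all measurements with a loss independent of both the dimension and the number of questions.

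## II. Bounds on the Best Classical Record

We start with a way of bounding eigenvalues by looking only at product vectors. On a tensor product of Hilbert spaces, the projective norm is
$$\|v\|_\pi=\inf\sum_j\|v_j\|,$$
where the infimum is over all representations of $v$ as a finite sum of product vectors $v_j$. It satisfies $\|v\|_\pi\ge\|v\|$.

*Lemma 1:* If $\|Tv\|_\pi\le c$ for every unit product vector $v$, then every eigenvalue of $T$ has modulus at most $c$.

*Proof:* Applying $T$ term by term to a representation gives $\|Tv\|_\pi\le c\|v\|_\pi$ for all $v$. Take $v$ to be an eigenvector. ∎

This is the familiar fact that any induced norm bounds the spectral radius. The projective and Hilbert norms can differ by a factor that grows with the dimension, but that factor does not enter the conclusion.

*Theorem 2:* Let $\mu$ be a distribution on $\Theta$ and let $c_\theta\ge0$. Consider operators on three systems $R,A,B$ with the following properties.

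a) On $R$, we have $0\le M_{\theta x}\le I$, and a positive definite $W$ satisfies
$$\sum_\theta\mu_\theta M_{\theta,y(\theta)}\le W\quad\text{for every }y:\Theta\to\mathcal X.\tag{4}$$

b) On $A$ and $B$ respectively, $a_{\theta x}$ and $b_{\theta x}$ are positive semidefinite, $\alpha$ and $\beta$ are positive definite, and for every $\theta$,
$$\sum_xa_{\theta x}^2\le\alpha^2,\qquad\sum_xb_{\theta x}^2\le\beta^2.$$

Then
$$\sum_{\theta,x}\mu_\theta c_\theta\,M_{\theta x}\otimes a_{\theta x}\otimes b_{\theta x}\le\Big(\sum_\theta\mu_\theta c_\theta^2\Big)^{1/2}W^{1/2}\otimes\alpha\otimes\beta.\tag{5}$$

*Proof:* Denote the left side by $G$. Put $D=W^{1/2}\otimes\alpha\otimes\beta$ and $c=(\sum_\theta\mu_\theta c_\theta^2)^{1/2}$. Fix unit vectors $u,v,w$ in $R,A,B$, and let $\tilde u=W^{-1/2}u$. Expanding $G$ gives
$$\|GD^{-1}(u\otimes v\otimes w)\|_\pi\le\sum_{\theta,x}\mu_\theta c_\theta\,\|M_{\theta x}\tilde u\|\,\|a_{\theta x}\alpha^{-1}v\|\,\|b_{\theta x}\beta^{-1}w\|.\tag{6}$$
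By b), both $\sum_x\|a_{\theta x}\alpha^{-1}v\|^2$ and $\sum_x\|b_{\theta x}\beta^{-1}w\|^2$ are at most one. Hence, by the Cauchy–Schwarz inequality,
$$\sum_x\|a_{\theta x}\alpha^{-1}v\|\,\|b_{\theta x}\beta^{-1}w\|\le1.\tag{7}$$

Choose $y(\theta)$ to maximize $\|M_{\theta x}\tilde u\|$ over $x$. The right side of (6) is then at most
$$\sum_\theta\mu_\theta c_\theta\|M_{\theta,y(\theta)}\tilde u\|\le c\Big(\sum_\theta\mu_\theta\langle\tilde u,M_{\theta,y(\theta)}\tilde u\rangle\Big)^{1/2}\le c\,\langle\tilde u,W\tilde u\rangle^{1/2}=c.$$
Here we used the Cauchy–Schwarz inequality, $M_{\theta x}^2\le M_{\theta x}$, and (4).

By Lemma 1, the eigenvalues of $GD^{-1}$ have modulus at most $c$. This operator is similar to the positive semidefinite operator $D^{-1/2}GD^{-1/2}$. Therefore $D^{-1/2}GD^{-1/2}\le cI$, which is (5). ∎

The second observer is needed in (7). With one observer, that step would leave a sum of square roots of probabilities, which can be as large as $|\mathcal X|^{1/2}$.

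To pass from (5) to a record, restrict $S$ to the support of $\sigma$ and let $R$ be a copy of $S$. Define
$$|\Phi\rangle=\sum_i|i\rangle\otimes\sigma^{1/2}|i\rangle,\qquad M_{\theta x}=(\sigma^{-1/2}\sigma_{\theta x}\sigma^{-1/2})^{\mathsf T}.$$
By (3), $\{M_{\theta x}\}_x$ is a measurement for each $\theta$. Let $\rho=(\mathrm{id}\otimes\mathcal N)(|\Phi\rangle\langle\Phi|)$ be the joint state of $R$ and the observers. Then
$$\rho_R=\sigma^{\mathsf T},\qquad\operatorname{Tr}_R[(M_{\theta x}\otimes I)\rho]=\mathcal N(\sigma_{\theta x}).\tag{8}$$
We keep this notation for the rest of the section.

*Lemma 2:* Let $r_\theta$ be real numbers. Suppose that
$$\operatorname{Tr}\rho_RW\ge\sum_\theta\mu_\theta r_\theta$$
for every distribution $\mu$ and every positive definite $W$ satisfying (4). Then some record has $P[Y(\theta)=X_\theta]\ge r_\theta$ for all $\theta$.

*Proof:* Fix $\mu$ and put $\tau_y=\sum_\theta\mu_\theta\sigma_{\theta,y(\theta)}$. The duality theorem for state discrimination [15] states that
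$$\max_{\{E_y\}}\sum_y\operatorname{Tr}E_y\tau_y=\min\{\operatorname{Tr}Z:\ Z\ge\tau_y\text{ for all }y\}.$$
For feasible $Z$ and $\eta>0$, the operator $W=(\sigma^{-1/2}Z\sigma^{-1/2})^{\mathsf T}+\eta I$ is positive definite and satisfies (4). Moreover, $\operatorname{Tr}\rho_RW=\operatorname{Tr}Z+\eta$. Letting $\eta\to0$, we obtain a record with
$$\sum_\theta\mu_\theta\big(P[Y(\theta)=X_\theta]-r_\theta\big)\ge0.$$
This expression is affine in $\mu$ and in the record, and both range over compact convex sets. The minimax theorem supplies one record that works for all $\mu$. ∎

Two choices of the operators in Theorem 2 are useful. The first uses the observers' measurements.

*Theorem 3:* Assume (3), and let $\omega_\theta$ be the probability that two observers both announce $X_\theta$. There is a record such that
$$P[Y(\theta)=X_\theta]\ge\omega_\theta^2\quad\text{for every }\theta.\tag{9}$$

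*Proof:* Fix $\mu$ and $W$ as in Lemma 2. Let $\{a_{\theta x}\}_x$ and $\{b_{\theta x}\}_x$ be the observers' measurements. Since $a_{\theta x}^2\le a_{\theta x}$ and $b_{\theta x}^2\le b_{\theta x}$, condition b) holds with $\alpha=I$ and $\beta=I$. Set $c_\theta=\omega_\theta$ and $Q=\sum_\theta\mu_\theta\omega_\theta^2$. Taking the expectation of (5) in the state $\rho$ gives
$$Q\le Q^{1/2}\operatorname{Tr}\rho_RW^{1/2}\le Q^{1/2}(\operatorname{Tr}\rho_RW)^{1/2}.$$
Thus $\operatorname{Tr}\rho_RW\ge Q$, and Lemma 2 applies. ∎

In particular, if each observer errs with probability at most $\epsilon$ on every question, some record errs with probability at most $4\epsilon$ on every question. The square resembles the Barnum–Knill bound [16] for the pretty good measurement. That bound concerns one ensemble, whereas the ensembles in (9) need not have a common refinement.

The second choice uses the observers' states. Let $\sigma^A_{\theta x}$ and $\sigma^A$ be the marginals of $\mathcal N(\sigma_{\theta x})$ and $\mathcal N(\sigma)$ on $A$. The conditional von Neumann entropy is
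$$H(X_\theta|A)=\operatorname{Tr}\sigma^A\log\sigma^A-\sum_x\operatorname{Tr}\sigma^A_{\theta x}\log\sigma^A_{\theta x},$$
and similarly for $B$.

*Theorem 4:* Assume (3), and put $k_\theta=H(X_\theta|A)+H(X_\theta|B)$. There is a record such that
$$P[Y(\theta)=X_\theta]\ge e^{-k_\theta}\quad\text{for every }\theta.\tag{10}$$

*Proof:* Fix $\mu$ and $W$ as in Lemma 2, and discard the questions with $\mu_\theta=0$. Put
$$c_\theta=e^{-k_\theta/2},\qquad Q=\sum_\theta\mu_\theta e^{-k_\theta},\qquad\nu_\theta=\mu_\theta e^{-k_\theta}/Q.$$
For $\eta>0$, take
$$a_{\theta x}=(\sigma^A_{\theta x}+\eta I)^{1/2},\qquad\alpha=(\sigma^A+\eta|\mathcal X|I)^{1/2},$$
and define $b_{\theta x}$ and $\beta$ likewise. Condition b) holds by (3). Inequality (5) reads
$$\sum_{\theta,x}\nu_\theta M_{\theta x}\otimes\big(Qe^{k_\theta/2}a_{\theta x}\otimes b_{\theta x}\big)\le(QW)^{1/2}\otimes\alpha\otimes\beta.$$

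The logarithm is operator monotone and operator concave. By Jensen's operator inequality [17], if $N_j\ge0$, $\sum_jN_j=I$ and $V_j>0$, then
$$\log\sum_jN_j\otimes V_j\ge\sum_jN_j\otimes\log V_j.$$
Apply this with $N_{\theta x}=\nu_\theta M_{\theta x}$. Omitting identity factors, we get
$$\sum_{\theta,x}\nu_\theta M_{\theta x}\otimes\big(\log Q+\tfrac12k_\theta+\log a_{\theta x}+\log b_{\theta x}\big)\le\tfrac12\log Q+\tfrac12\log W+\log\alpha+\log\beta.$$

Take expectations in $\rho$, using (8). As $\eta\to0$,
$$\sum_x\operatorname{Tr}\sigma^A_{\theta x}\log a_{\theta x}-\operatorname{Tr}\sigma^A\log\alpha\longrightarrow-\tfrac12H(X_\theta|A),$$
and the same holds for $B$. These two limits cancel the term $\frac12k_\theta$. What remains is
$$\log Q\le\operatorname{Tr}\rho_R\log W\le\log\operatorname{Tr}\rho_RW.$$
Lemma 2 completes the proof. ∎

With more observers, we need only their individual success probabilities, and the loss becomes additive.

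*Theorem 5:* Assume (3). Let $p_\theta$ be the average, over $t$ observers, of the probability of announcing $X_\theta$. There is a record such that
$$P[Y(\theta)=X_\theta]\ge p_\theta-t^{-1/2}\quad\text{for every }\theta.\tag{11}$$

*Proof:* Fix $\mu$ and $W$ as in Lemma 2. Write $j=(\theta,x)$ and $\mu_j=\mu_\theta$, and let $P_{ij}$ be the measurement operators of observer $i$. Define
$$L=\frac1t\sum_{i,j}\mu_jM_j\otimes P_{ij}-W,$$
with each operator acting on its own factors. Since $\operatorname{Tr}\rho L=\sum_\theta\mu_\theta p_\theta-\operatorname{Tr}\rho_RW$, it suffices by Lemma 2 to prove that $L\le t^{-1/2}I$.

Let $z=u\otimes v_1\otimes\cdots\otimes v_t$ be a product of unit vectors, and put $\ell=\langle z,Lz\rangle$. For each $\theta$, the numbers $t^{-1}\sum_i\langle v_i,P_{i,(\theta,x)}v_i\rangle$ form a distribution on $x$. Averaging (4) over tables drawn from these distributions shows that $\ell\le0$.

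Let $u_j$ be the component of $M_ju$ orthogonal to $u$. Let $v_{ij}$ be the component of $P_{ij}v_i$ orthogonal to $v_i$. Then
$$\sum_j\mu_j\|u_j\|^2\le1,\qquad\sum_j\mu_j\|v_{ij}\|^2\le1\quad\text{for each }i.\tag{12}$$
Use brackets to indicate which factors of $z$ are replaced. Expanding $Lz$ gives
$$Lz=\ell z+z[u']+\sum_iz[v_i']+\frac1t\sum_{i,j}\mu_j\,z[u_j,v_{ij}],\tag{13}$$
for some vectors $u'\perp u$ and $v_i'\perp v_i$ whose norms are bounded uniformly in $z$.

Let $\xi_j$ be independent uniform fourth roots of unity, so that $\mathbb E\xi_j=\mathbb E\xi_j^2=0$ and $|\xi_j|=1$. For small $s>0$, set
$$U=(1+s\ell)u+su'+s^{1/2}t^{-1/4}\sum_j\mu_j^{1/2}\xi_ju_j,$$
$$V_i=v_i+sv_i'+s^{1/2}t^{-3/4}\sum_j\mu_j^{1/2}\bar\xi_jv_{ij}.$$
Expand $\mathbb E[U\otimes V_1\otimes\cdots\otimes V_t]$ in powers of $s$. The terms of order $s^{1/2}$ have mean zero. At order $s$, the products of random terms from two observers also have mean zero. The products of the random term in $U$ with those in the $V_i$ give $s$ times the last sum in (13). Consequently,
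$$\mathbb E[U\otimes V_1\otimes\cdots\otimes V_t]=(I+sL)z+O(s^{3/2}).$$
The error terms here and below are uniform in $z$. Their constants may depend on the other fixed data, and they hold in either norm because the dimension is finite.

Orthogonality and (12) give
$$\mathbb E\Big[\|U\|\prod_i\|V_i\|\Big]\le1+s\ell+\tfrac s2t^{-1/2}+t\cdot\tfrac s2t^{-3/2}+O(s^{3/2}).$$
Since $\ell\le0$, it follows that $\|(I+sL)z\|_\pi\le1+st^{-1/2}+O(s^{3/2})$. By Lemma 1, the largest eigenvalue $\lambda$ of $L$ satisfies
$$1+s\lambda\le1+st^{-1/2}+O(s^{3/2}).$$
Subtract one, divide by $s$, and let $s\to0$. ∎

The representation of an interaction by random product vectors is borrowed from stochastic mean-field methods; see, for example, [18].

## III. Mutual Information, Uncertainty, and Games

We can now return to the question of Section I.

*Theorem 6:* Assume (3). Let $Y$ be the record supplied by Theorem 3, 4 or 5, and let $r_\theta$ be the corresponding right side of (9), (10) or (11). For every $\theta$,
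$$I(X_\theta;Y)\ge r_\theta R_\infty(X_\theta)-\log2.$$
If $r_\theta\ge p_{X_\theta}$, then also $I(X_\theta;Y)\ge d(r_\theta\,\|\,p_{X_\theta})$.

*Proof:* For the first bound, apply (1) to $X_\theta$ and $Y(\theta)$, and use data processing and $h\le\log2$. For the second, apply (2), noting that $p_{X_\theta|Y}\ge r_\theta$ and that $d(\cdot\|p)$ increases on $[p,1]$. ∎

Thus the two-observer Fano inequality is (1), with $P[X=Y]$ replaced by $\omega_\theta^2$ and $h$ replaced by its maximum. The answers need not be equiprobable, and $Y$ is obtained before the question is known.

The bounds can also be read in the opposite direction: what no record can predict, two observers cannot both predict. For measurements $\{M_{\theta x}\}_x$ on $R$ and a distribution $\mu$, define
$$\gamma=\max_{y:\Theta\to\mathcal X}\Big\|\sum_\theta\mu_\theta M_{\theta,y(\theta)}\Big\|=\max_{\|u\|=1}\sum_\theta\mu_\theta\max_x\langle u,M_{\theta x}u\rangle.$$
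This is the best guessing probability without quantum memory. Let $\omega^*$ be the supremum of $\sum_\theta\mu_\theta\omega_\theta$ over finite-dimensional states on $RAB$ and measurements on $A$ and $B$. It is the value of the monogamy game of [6].

*Theorem 7:* For every finite family of measurements and every $\mu$,
$$\gamma\le\omega^*\le\sqrt\gamma.\tag{14}$$
Moreover, every state on $RAB$ satisfies
$$\sum_\theta\mu_\theta\big[H(X_\theta|A)+H(X_\theta|B)\big]\ge\log\frac1\gamma.\tag{15}$$

*Proof:* For the lower bound in (14), prepare the maximizing vector $u$ and let both observers follow the maximizing table.

For the other two bounds, fix a state $\rho$ on $RAB$. Take $S=AB$ and $\sigma_{\theta x}=\operatorname{Tr}_R[(M_{\theta x}\otimes I)\rho]$, so that (3) holds. Every record has average success probability
$$\sum_y\operatorname{Tr}\Big[\Big(\sum_\theta\mu_\theta M_{\theta,y(\theta)}\otimes E_y\Big)\rho\Big]\le\gamma.$$
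Theorems 3 and 4 therefore give $\sum_\theta\mu_\theta\omega_\theta^2\le\gamma$ and $\sum_\theta\mu_\theta e^{-k_\theta}\le\gamma$. Apply Jensen's inequality to each. ∎

The coefficient on the right of (15) cannot be increased. To see this, take $K$ independent Haar-random bases in dimension $n$, with equal weights. By the uniform law of large numbers on the unit sphere, as $K\to\infty$ we have almost surely
$$\gamma\to\frac1n\Big(1+\frac12+\cdots+\frac1n\Big).$$
If $A$ is maximally entangled with $R$ and $B$ is trivial, the left side of (15) is $\log n$. The limiting right side is $\log n-\log\log n+O(1)$.

On the other hand, (15) is governed by a guessing probability and not by a Shannon entropy. For $K$ equiprobable bases, its right side is at most $\log K$. For two unbiased bases in large dimension it is therefore weaker than [8], [9].

In Theorem 2, the operators $M_{\theta x}$ need not sum to the identity. This permits a last application, in which the holder of $R$ is itself an untrusted player.

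A two-player game $G$ consists of finite sets of questions and answers, a distribution $\pi(q,\theta)$ on question pairs, and a predicate $V(q,\theta,e,x)\in\{0,1\}$. Here $e$ and $x$ are the two answers. Let $\omega(G)$ be its classical value. Form $G^+$ by adding a third player who also receives $\theta$. The three players win if the last two give the same answer $x$ and $V(q,\theta,e,x)=1$. Let $\omega^*(G^+)$ be the supremum of the winning probability over finite-dimensional entangled strategies.

*Theorem 8:* For every such game,
$$\omega(G)\le\omega^*(G^+)\le\sqrt{\omega(G)}.$$

*Proof:* For the lower bound, the third player copies the second player's deterministic strategy.

For the upper bound, fix an entangled strategy. Let $\{F_{qe}\}_e$ be the first player's measurements, and let $\mu$ be the marginal distribution of $\theta$, restricted to its support. Define
$$M_{\theta x}=\sum_q\pi(q|\theta)\sum_eV(q,\theta,e,x)F_{qe}.$$
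Then $0\le M_{\theta x}\le I$. For a unit vector $u$ and a table $y$, the number $\sum_\theta\mu_\theta\langle u,M_{\theta,y(\theta)}u\rangle$ is the winning probability of a classical strategy for $G$. In that strategy, the first player answers $e$ with probability $\langle u,F_{qe}u\rangle$ and the second answers $y(\theta)$.

Hence (4) holds with $W=(\omega(G)+\eta)I$ for every $\eta>0$. Apply Theorem 2 with $c_\theta=1$, $\alpha=I$, $\beta=I$, and the measurements of the other two players. The expectation of the left side of (5) is the winning probability in $G^+$. Let $\eta\to0$. ∎

Adding a player to enforce consistency is the immunization method of Kempe, Kobayashi, Matsumoto, Toner and Vidick [19]; see also [20]. Their analyses lose a factor polynomial in the number of questions. Ito and Vidick [21] avoided that loss for a particular protocol by using its algebraic structure. Theorem 8 applies to every game and gives
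$$1-\omega^*(G^+)\ge\tfrac12\big(1-\omega(G)\big).$$

For each fixed $\epsilon\in(0,1)$, the PCP and parallel repetition theorems [22], [23] make it NP-hard to distinguish $\omega(G)=1$ from $\omega(G)\le\epsilon^2$. This holds for explicitly listed games whose answer sets have size depending only on $\epsilon$. By Theorem 8, it is then NP-hard to distinguish $\omega^*(G^+)=1$ from $\omega^*(G^+)\le\epsilon$.

Two quantitative questions remain. The example in [7] has $\omega^*>\gamma$, so the square in (9) cannot simply be removed, but we have not shown that two is the best exponent. Likewise, giving $S$ to one randomly chosen observer in the Haar example shows that the loss in (11) cannot be less than $1/t$ in general. We do not know its exact order between $1/t$ and $t^{-1/2}$.
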